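# Optimal Stopping Rules for First-Order Methods for Saddle Point Problems with Polyak–Łojasiewicz Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how early a first-order method can be stopped on a smooth saddle point problem whose inner and outer subproblems satisfy the Polyak–Łojasiewicz (PL) condition. The rules of [1, 2] test gradient norms at one point. We prove that a proximal bundle test, which combines the gradients seen so far, is optimal on every run of every method, up to absolute constant factors in the smoothness and PL parameters. The proof rests on a dimension-free interpolation theorem: explicit inequalities, checkable by convex quadratic programming, describe up to such factors which finite sets of values and gradients come from a problem with a given optimal value. It follows that the gradient norm rule is optimal for PL minimization, but can lose a factor of the inner condition number on saddle point problems. The results extend to noisy or missing values and gradients. For rules that use only inexact information about the outer subproblem, they hold within the two-sided PL class.

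## 1. Problem statement

We study the problem
$$g^*=\min_{x\in\mathbb R^{d_x}} g(x),\qquad g(x)=\max_{y\in\mathbb R^{d_y}} f(x,y).$$
Let $0<\mu_1,\mu_2\le L$ and $\kappa_j=L/\mu_j$. The class $\mathcal F(L,\mu_1,\mu_2)$ consists of the functions $f$ with $L$-Lipschitz gradient for which these extrema exist and
$$\|\nabla_y f(x,y)\|^2\ge 2\mu_2\big(g(x)-f(x,y)\big),\qquad \|\nabla g(x)\|^2\ge 2\mu_1\big(g(x)-g^*\big).$$
The first inequality makes $g$ differentiable, with $\nabla g(x)=\nabla_x f(x,y)$ at any maximizer $y$ [4, Lemma A.5].

After $n$ oracle calls a method holds a *record*
$$\mathcal R=\{(x_i,y_i,f_i,p_i,q_i)\}_{i=1}^n,$$
where $f_i,p_i,q_i$ are the values of $f,\nabla_xf,\nabla_yf$ at $(x_i,y_i)$. As usual for dimension-free bounds, a problem with this record may live on larger Euclidean spaces, with all recorded vectors padded by zeros. The best accuracy that any stopping rule can guarantee from $\mathcal R$ is
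$$\operatorname{Opt}(\mathcal R;L,\mu_1,\mu_2)=\inf_{\hat x\in\mathbb R^{d_x}}\ \sup\big\{g(\hat x)-g^*:\ f\in\mathcal F(L,\mu_1,\mu_2)\text{ has record }\mathcal R\big\}.$$

The letters $C,c$ denote positive absolute constants that may change from line to line. A function $\phi$ is *$\alpha$-weakly convex* if $\phi+\frac\alpha2\|\cdot\|^2$ is convex. It is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz, or equivalently if $\phi$ and $-\phi$ are both $\beta$-weakly convex. We use four standard facts.

* **(F1)** If $\phi\ge0$ is $\beta$-smooth, then $\|\nabla\phi\|^2\le2\beta\phi$ and $\phi(u')\le2\phi(u)+\beta\|u'-u\|^2$.
* **(F2)** If $\phi$ is smooth and $0\le\phi\le K\|\nabla\phi\|^2$ for some $K$, then $\min\phi=0$, because gradient descent converges to a zero of $\phi$.
* **(F3)** Let $\phi(u,w)$ be $\alpha$-weakly convex and $A\ge2\alpha>0$. The Moreau envelope in $u$,
$$\mathrm e_A\phi(u,w)=\min_{u'}\Big\{\phi(u',w)+\tfrac A2\|u'-u\|^2\Big\},$$
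is $2\alpha$-weakly convex. At the minimizer $u'$ we have $\nabla_u\mathrm e_A\phi=A(u-u')\in\partial_u\phi(u',w)$. If $w$ is absent, or $\phi$ is $A$-smooth in $w$, then $\mathrm e_A\phi$ is $A$-smooth.
* **(F4)** Let $\phi(u)$ be $\alpha$-weakly convex and $\beta$-smooth, and let $A\ge2\alpha>0$. Then $B(u,\tau)=\phi(u)+\frac A2\|\tau\|^2-\mathrm e_A\phi(u+\tau)$ satisfies
$$0\le B\le\frac{A+\beta}{2A^2}\|\nabla_\tau B\|^2 .$$
Indeed, $B=\psi(u)-\psi(u')$, where $u'$ minimizes the $(A+\beta)$-smooth function $\psi=\phi+\frac A2\|\cdot-u-\tau\|^2$, and $\nabla_\tau B=A(u'-u)$.

## 2. Examples of problems in the class

### 2.1. Example 1

The *two-sided PL condition* replaces the inequality for $g$ by
$$\|\nabla_xf(x,y)\|^2\ge2\mu_1\big(f(x,y)-\min_{x'}f(x',y)\big).$$
Smooth problems of this kind belong to $\mathcal F(L,\mu_1,\mu_2)$ [3, Lemma A.3]. The analysis in [1] uses the two-sided condition only through this inclusion.

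### 2.2. Example 2

If $f$ does not depend on $y$, we obtain minimization of a smooth PL function. Here one may take $\kappa_2=1$.

### 2.3. Example 3

Let $G$ be $\alpha$-weakly convex, $\beta$-smooth and PL with constant $\mu$. Put $A=2\alpha$ and
$$f(x,y)=\mathrm e_AG(x+y)-\tfrac A2\|y\|^2 .$$
This function is $3A$-smooth. By (F4) and (F2), $\max_yf=G$, and the PL condition in $y$ holds with constant $A^2/(A+\beta)$. By (F3),
$$\mathrm e_AG(u)=G(u')+\tfrac1{2A}\|\nabla G(u')\|^2,\qquad \nabla\mathrm e_AG(u)=\nabla G(u').$$
So the PL condition in $x$ holds with constant $(1/\mu+1/A)^{-1}$. Thus every such $G$ is the outer function of a two-sided PL problem.

## 3. Aim of the paper

Polyak, Kuruzov and Stonyakin [2] stop gradient descent when the norm of an inexact gradient reaches the noise level. Muratidi and Stonyakin [1] carry this idea over to saddle point problems. With all Lipschitz constants bounded by $L$, they stop when $\|\nabla_yf\|\le\mu_2\gamma$ and $\|\nabla_xf\|\le\sqrt6L\gamma$, and obtain the accuracy $7L^2\gamma^2/\mu_1$. Their motivation is that a priori iteration counts are far too large on particular problems.

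Worst-case upper bounds [5, 6] and lower bounds [7, 8] do not say when a particular run may be stopped. Our aim is to answer that question. We give a computable quantity $\mathcal E(\mathcal R)$ such that, for every record of a problem in $\mathcal F(L,\mu_1,\mu_2)$,
$$\operatorname{Opt}(\mathcal R;L,\mu_1,\mu_2)\ \le\ \mathcal E(\mathcal R)\ \le\ \operatorname{Opt}(\mathcal R;CL,\mu_1/C,\mu_2/C).\tag{1}$$

The quantity $\mathcal E$ is a multiple of the predicted decrease used in proximal bundle methods [11, 12]. The left inequality is a routine Moreau envelope argument, in the spirit of [13, 5]. The right inequality is the main result. For problems with convex structure, a theory of accuracy certificates was developed in [10].

To prove the right inequality one must construct PL functions with prescribed values and gradients. Interpolation theorems are known for smooth functions [14, 15] and, up to a constant, for inexactly smooth convex functions [19]. For smooth PL functions, the inequalities in [16, 17, 18] are necessary conditions on finite data. We know of no published sufficient conditions, even for minimization. Theorem 1 gives conditions that are necessary and, up to constants, sufficient. The construction borrows the regularization of Lasry and Lions [20] and a variant of Fischer's function [21]. Scaling an inner block to the size of an outer term also appears in the hard instance of [8].

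The results have two limitations. First, optimality always allows the constant $C$ in (1). Second, within the two-sided subclass we prove optimality only for information about the outer subproblem, which is what the outer rule of [1] uses. Full records of two-sided problems satisfy the further bound
$$g(x_k)-g^*\le f_k-f_j+\frac{\|q_k\|^2}{2\mu_2}+\frac{\|p_j\|^2}{2\mu_1},\tag{2}$$
used for example in [9]. We do not determine whether the minimum of (2) and $\mathcal E$ is optimal for such records.

## 4. First-order information and its use in saddle point problems

### 4.1. Inequalities satisfied by every record

Put $M=3L\kappa_2$ and $U_i=f_i+\|q_i\|^2/\mu_2$. Each entry of a record defines two quadratics,
$$P_i(x)=f_i+\frac{\|q_i\|^2}{2L}+\langle p_i,x-x_i\rangle-\frac L2\|x-x_i\|^2,$$
$$Q_i(x)=U_i+\langle p_i,x-x_i\rangle+\frac M2\|x-x_i\|^2 .$$
The *predicted decrease* at $x_k$ is
$$\eta_k=U_k-\min_x\Big\{\max_iP_i(x)+L\|x-x_k\|^2\Big\}.\tag{3}$$
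Write $b_{ik}=U_k-P_i(x_k)$ and $v_{ik}=\nabla P_i(x_k)$. By convex duality,
$$\eta_k=\min_{\lambda\ge0,\ \sum\lambda_i=1}\Big\{\sum_i\lambda_ib_{ik}+\frac1{2L}\Big\|\sum_i\lambda_iv_{ik}\Big\|^2\Big\}.\tag{4}$$

Let $z_i=(x_i,y_i)$, $w_i=(p_i,q_i)$ and
$$\bar m=\min_k\min_xQ_k(x)=\min_k\Big(U_k-\frac{\|p_k\|^2}{2M}\Big).$$
For arbitrary data $\mathcal R$ and a number $m$, call $(\mathcal R,m)$ *admissible* if for all $i,k$
$$f_i\ge f_k+\tfrac12\langle w_i+w_k,z_i-z_k\rangle+\tfrac1{4L}\|w_i-w_k\|^2-\tfrac L4\|z_i-z_k\|^2,\tag{A1}$$
$$b_{ik}\ge\frac{\|v_{ik}-p_k\|^2}{2(M+L)},\qquad m\le\bar m,\tag{A2}$$
$$U_k-m\le7\kappa_1\eta_k.\tag{A3}$$
Condition (A1) holds if and only if some $L$-smooth function has the recorded values and gradients ([15]; [14, Section 3.4]). Condition (A2) says that $P_i\le Q_k$ and $m\le Q_k$ everywhere.

**Lemma 1.** *If $f\in\mathcal F(L,\mu_1,\mu_2)$ has record $\mathcal R$, then $P_i\le g\le Q_i$ for all $i$, and $(\mathcal R,g^*)$ is admissible.*

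*Proof.* Smoothness gives (A1) and $g(x)\ge f(x,y_i+q_i/L)\ge P_i(x)$. The PL condition in $y$ gives
$$g(x)\le f(x,y_i)+\frac{(\|q_i\|+L\|x-x_i\|)^2}{2\mu_2}\le Q_i(x).$$
This proves (A2).

The function $g$ is $L$-weakly convex, being a maximum of such functions. Let $x'$ minimize the $L$-strongly convex function $g+L\|\cdot-x_k\|^2$, and let $e$ be the minimum. Then
$$\eta_k\ge U_k-e\ge g(x_k)-e\ge\tfrac L2\|x'-x_k\|^2.$$
Since $\|\nabla g(x')\|=2L\|x'-x_k\|$, the PL condition for $g$ gives
$$e-g^*\le(2\kappa_1+1)L\|x'-x_k\|^2\le(4\kappa_1+2)\eta_k .$$
Hence $U_k-g^*\le(4\kappa_1+3)\eta_k\le7\kappa_1\eta_k$. ∎

The rest of this section proves the converse. After subtracting $m$ from the values and rescaling, **we assume $L=1$ and $m=0$ until the end of Section 4.**

### 4.2. Two smooth compositions

**Lemma 2.** *The constants below depend only on $\beta$.*

*(a) If $\phi\ge0$ is $\beta$-smooth, then $J(z,t)=t\sqrt{\phi(z)+t^2}$ is $C$-smooth, and*
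$$\partial_tJ\ge\sqrt{\phi+t^2},\qquad\|\nabla_zJ\|\le\tfrac12\|\nabla\phi\|,\qquad\|\nabla J\|^2\le C(\phi+t^2).$$

*(b) Let $\phi_1,\phi_2$ be $\beta$-smooth and $\rho=\sqrt{\phi_1^2+\phi_2^2}$. If $\|\nabla\phi_j\|^2\le\beta\rho$ for $j=1,2$, then $\rho$ is $C$-smooth.*

*Proof.* It suffices to prove smoothness along every line, traversed at unit speed.

(a) Put $w=\phi+t^2$. Then $|t|\le\sqrt w$, $|w'|\le C\sqrt w$ by (F1), and $|w''|\le C$ almost everywhere. Where $w>0$,
$$J'=t'\sqrt w+\frac{tw'}{2\sqrt w},\qquad J''=\frac{t'w'}{\sqrt w}+\frac{tw''}{2\sqrt w}-\frac{t(w')^2}{4w^{3/2}},$$
so $|J'|\le C\sqrt w$ and $|J''|\le C$. At a zero of $w$ we have $J'=0$, because $|J|\le w$. Thus $J'$ is continuous, vanishes on the zero set of $w$, and is $C$-Lipschitz on each complementary interval. It is therefore $C$-Lipschitz on the line. The stated bounds follow by differentiation.

(b) Write $\phi=(\phi_1,\phi_2)$. Where $\rho>0$, we have $|\rho'|\le|\phi'|\le C\sqrt\rho$ and $|\rho''|\le|\phi''|+|\phi'|^2/\rho\le C$. At a zero of $\rho$ we have $\phi'=0$, hence $\rho'=0$. Conclude as in (a). ∎

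### 4.3. Construction of the outer subproblem

We start from the lower model given by the data and let it fall along a new variable $s$. Its nearly stationary points at $s=0$ are then covered by a tilted floor. Condition (A3) is what allows this floor to pass below the recorded upper bounds.

**Lemma 3.** *Assume (A2) and (A3). There is a $C$-weakly convex, $C\kappa_2$-smooth function $G$ on $\mathbb R^{d_x}\times\mathbb R$ such that $\min G=0$, $G\le C\kappa_1\|\nabla G\|^2$, and*
$$G(x,s)\ge\max\{\bar m/2,\ P_1(x),\dots,P_n(x)\}-4s^2,\qquad G(x_k,0)\le U_k .\tag{5}$$

*Proof.* Let $K\ge4M+3$ be a number fixed in Step 2, and put $\omega=(14\kappa_1)^{-1/2}$. Define
$$V_i(u)=\max_x\Big\{P_i(x)-\tfrac K2\|x-u\|^2\Big\},\qquad V=\max\{\bar m/2,V_1,\dots,V_n\},\qquad E=\mathrm e_2V.$$
Each $V_i$ is a quadratic with Hessian $-\frac K{K+1}I$. So $V$ is 1-weakly convex, $E$ is 2-smooth, and $0\le E\le V$. For $v\in\partial V(u)$,
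$$\tfrac18\|\nabla E(u)\|^2\le V(u)-E(u)\le\tfrac12\|v\|^2.\tag{6}$$
The left inequality follows from the 1-strong convexity of $V+\|\cdot-u\|^2$. The right one follows from $V(u+h)\ge V(u)+\langle v,h\rangle-\frac12\|h\|^2$.

*Step 1: room below the data.* Put
$$u_k=x_k-p_k/K,\qquad c_k=U_k-\|p_k\|^2/(2K).$$
Since $\bar m\ge0$ and $K\ge4M$, we have $c_k\ge\bar m$ and $\frac34U_k\le c_k\le U_k$. We claim that
$$V(u_k)\le c_k,\qquad E(u_k)\le(1-\omega^2)c_k.\tag{7}$$

Computing the maximum in $V_i$ and using (A2) with $K+1\ge4(M+1)$, we get
$$\begin{aligned}V_i(u_k+h)&=P_i(x_k+h)+c_k-U_k+\frac{\|v_{ik}-p_k-h\|^2}{2(K+1)}\\&\le P_i(x_k+h)+c_k-U_k+\tfrac12b_{ik}+\tfrac12\|h\|^2.\end{aligned}\tag{8}$$
Taking $h=0$ proves the first part of (7).

The functions $\phi_i(h)=P_i(x_k+h)+\|h\|^2-U_k$ are 1-strongly convex, and $\phi_i(0)=-b_{ik}\le0$. By (3), their maximum has minimum $-\eta_k$. Its minimizer $h^*$ therefore satisfies $\|h^*\|^2\le2\eta_k$.

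By (A3) we can choose $\theta\in[0,\frac12]$ with $\theta\eta_k=\omega^2U_k$. For $h=\theta h^*$,
$$\phi_i(h)\le-(1-\theta)b_{ik}-\theta\eta_k-\tfrac12\theta(1-\theta)\|h^*\|^2\le-\tfrac12b_{ik}-\omega^2U_k-\tfrac12\|h\|^2.$$
With (8), this gives $V_i(u_k+h)+\|h\|^2\le(1-\omega^2)c_k$. Also $\|h\|^2\le\theta\eta_k\le c_k/10$, so
$$\bar m/2+\|h\|^2\le0.6\,c_k\le(1-\omega^2)c_k.$$
This proves (7).

*Step 2: a nonsmooth PL function.* Define $W=\max\{0,W_1,W_2\}$, where
$$W_1(u,s)=V(u)-2s|s|,$$
$$W_2(u,s)=(1+\omega^2)E(u)-\omega s\sqrt{E(u)+s^2}-s|s|.$$
By Lemma 2(a), $W$ is $\ell$-weakly convex for an absolute constant $\ell$ that does not depend on $K$. Fix $K=\max\{4M+3,2\ell\}$. By (7), $W(u_k,0)\le c_k$. For fixed $u$ and large $s$ we have $W=0$.

Take any subgradient of $W$ at $(u,s)$, and let $\zeta$ be its norm. We claim that
$$W(u,s)\le C\kappa_1\zeta^2.\tag{9}$$
We may assume $W(u,s)>0$. The subgradient then has the form
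$$\lambda(v,-4|s|)+(1-\lambda)\nabla W_2,\qquad v\in\partial V(u),\quad\lambda\in[0,1].$$
Here $\lambda>0$ implies $W_1\ge W_2$, and $\lambda<1$ implies $W_2\ge W_1$. The $s$-component gives
$$\zeta\ge2|s|+(1-\lambda)\omega\sqrt E.\tag{10}$$

The difference $W_2-W_1$ equals $\omega^2E-(V-E)$ up to an error of at most
$$\omega|s|\sqrt E+2s^2\le\tfrac12\omega^2E+\tfrac52s^2.$$
Consequently,
$$\lambda<1\ \Longrightarrow\ V-E\le\tfrac32\omega^2E+\tfrac52s^2,\tag{11}$$
$$\lambda>0\ \Longrightarrow\ \tfrac12\omega^2E\le V-E+\tfrac52s^2.\tag{12}$$

Since $\|\nabla_uW_2\|\le3\|\nabla E\|$, inequalities (6), (11) and (10) give $(1-\lambda)\|\nabla_uW_2\|\le C\zeta$. The $u$-component of the subgradient then gives $\lambda\|v\|\le C\zeta$. There are two cases.

* If $\lambda\ge\frac12$, then $V-E\le C\zeta^2$ by (6), and $\omega^2E\le C\zeta^2$ by (12).
* If $\lambda<\frac12$, then $\omega^2E\le4\zeta^2$ by (10), and $V-E\le C\zeta^2$ by (11).

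As $W\le C\big((V-E)+E+s^2\big)$, claim (9) follows.

*Step 3: smoothing.* Let $G=\mathrm e_KW$, with the envelope taken in $(u,s)$. By (F3), $G$ is $2\ell$-weakly convex and $K$-smooth, and $K\le C\kappa_2$. Clearly $\min G=0$.

The gradient $\nabla G(X)$ is a subgradient of $W$ at the proximal point $X'$, and
$$G(X)=W(X')+\|\nabla G(X)\|^2/(2K).$$
So (9) gives $G\le C\kappa_1\|\nabla G\|^2$. Next,
$$G(x_k,0)\le c_k+\tfrac K2\|u_k-x_k\|^2=U_k.$$
Finally, $W(u,\sigma)\ge V(u)-2\sigma^2$. We have $V_i(u)+\frac K2\|u-x\|^2\ge P_i(x)$, and $-2\sigma^2+\frac K2(\sigma-s)^2\ge-4s^2$ because $K\ge8$. This proves the lower bound in (5). ∎

If all $q_k=0$, then $P_k(x_k)=U_k=f_k$, and (5) forces
$$G(x_k,0)=f_k,\qquad\nabla G(x_k,0)=(p_k,0).\tag{13}$$

### 4.4. Construction of the inner subproblems

Write $X=(x,s)$ and $X_k=(x_k,0)$. We place a smooth interpolant below $G$ and give the maximizing player new variables $t\in\mathbb R$ and $\tau\in\mathbb R^{d_x+1}$ with which to close the gap. The variable $t$ gains the Moreau envelope of the gap, and $\tau$ gains the remainder. Put $Y=(y,\tau,t)$ and $Y_k=(y_k,0,0)$.

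**Lemma 4.** *Assume (A1), and let $G$ be as in Lemma 3. There is a $C$-smooth function $F(X,Y)$ with record $\mathcal R$ such that $\max_YF=G$ and $G-F\le C\kappa_2\|\nabla_YF\|^2$.*

*Proof. Step 1: an interpolant below $G$.* Let $f^\circ(x,y)$ be a 1-smooth function with the recorded values and gradients. Let $\operatorname{dist}$ be the distance from $(X,y)$ to the set of points $(X_k,y_k)$, and put
$$S=-\mathrm e_4(-\operatorname{dist}^2),$$
with the envelope taken in all variables. The function $-\operatorname{dist}^2$ is 2-weakly convex, so $S$ is 4-smooth. The triangle inequality gives $\operatorname{dist}^2\le S\le2\operatorname{dist}^2$. In particular, $S$ and $\nabla S$ vanish at the recorded points.

Define $\bar f=f^\circ-5S$ and $R=G-\bar f$. For the nearest recorded point, smoothness and (5) give
$$f^\circ(x,y)\le P_i(x)+\|(x,y)-z_i\|^2\le G(X)+4\operatorname{dist}^2 .$$
Hence $R\ge S$. The function $R$ is $C$-weakly convex, $C\kappa_2$-smooth, and 21-smooth in $y$.

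*Step 2: definition of $F$.* Fix an absolute constant $A\ge21$ that is at least twice the weak convexity constant of $R$. Let $H=\mathrm e_AR$, with the envelope taken in $X$. By (F3), $H$ is $A$-smooth. From $R\ge\operatorname{dist}^2$ we get $H\ge\frac12\operatorname{dist}^2\ge S/4$.

As functions of $(X,y,t)$, define
$$J=t\sqrt{S+t^2},\qquad\rho=\sqrt{H^2+J^2},\qquad D=\frac{\sqrt2\,\rho-H-J}{\sqrt2-1}\ge0 .$$
We have $S+t^2\le4H+|J|\le5\rho$. By (F1) and Lemma 2(a), $\|\nabla H\|^2$ and $\|\nabla J\|^2$ are at most $C\rho$. So $D$ is $C$-smooth by Lemma 2(b). Moreover, $|H-D|\le C|J|$.

Set
$$F(X,Y)=\bar f(X,y)-\tfrac A2\|\tau\|^2+(H-D)(X+\tau,y,t).$$
This function is $C$-smooth. Its last term vanishes identically for $t=0$, and is $O(t^2)$ when $(X+\tau,y)$ is a recorded point. Therefore $F$ has record $\mathcal R$. By (5),
$$(G-F)(X_k,Y_k)\le\kappa_2\|q_k\|^2.\tag{14}$$

*Step 3: the PL inequality.* From now on $S,H,J,\rho,D$ are evaluated at $(X+\tau,y,t)$. Then
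$$G-F=B+D,\qquad B=R(X,y)+\tfrac A2\|\tau\|^2-H .$$
By (F4), $0\le B\le C\kappa_2\|\nabla_\tau B\|^2$. In particular $F\le G$. Let $\zeta=\|\nabla_YF\|$, so that $\zeta\ge|\partial_tD|$.

When $\rho>0$, write $H=\rho\cos\varphi$ and $J=\rho\sin\varphi$ with $|\varphi|\le\pi/2$. Then
$$D=\frac{\sqrt2\,\rho\,\big(1-\cos(\varphi-\pi/4)\big)}{\sqrt2-1},\qquad\partial_tD=\frac{\sqrt2\sin\varphi-1}{\sqrt2-1}\,\partial_tJ.\tag{15}$$

*Case $|J|\ge H/2$.* Here
$$\rho\le\sqrt5\,|J|\le\sqrt5\,(S+t^2)\le\sqrt5\,(\partial_tJ)^2.$$
On $[-\pi/2,\pi/2]$, the only zero of $\sqrt2\sin\varphi-1$ is a simple zero at $\pi/4$. So (15) gives $D\le C(\partial_tD)^2\le C\zeta^2$. This also holds when $\rho=0$. By (F1), $\|\nabla_\tau D\|\le C\zeta$, and hence $\|\nabla_\tau B\|\le C\zeta$. Thus $B+D\le C\kappa_2\zeta^2$.

*Case $|J|<H/2$.* Here $\sin\varphi<1/\sqrt5$, and (15) gives $\zeta\ge c\sqrt{S+t^2}$. The function $H-D$ is $C$-smooth and vanishes for $t=0$, so $\|\nabla_\tau(H-D)\|\le C|t|$. It follows that
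$$A\|\tau\|\le\zeta+C|t|\le C\zeta.$$
Hence $(X,Y)$ is within distance $C\zeta$ of some $(X_k,Y_k)$. Smoothness of $F$ then gives $\|q_k\|\le C\zeta$. Now apply (F1) to the nonnegative $C\kappa_2$-smooth function $G-F$. With (14), this gives $G-F\le C\kappa_2\zeta^2$.

Thus $0\le G-F\le C\kappa_2\|\nabla_YF\|^2$ everywhere. By (F2), $\max_YF=G$. ∎

## 5. Stopping rules

### 5.1. Stopping criterion for exact information

For a target accuracy $\varepsilon$, stop as soon as
$$\mathcal E(\mathcal R):=7\kappa_1\min_k\eta_k\le\varepsilon,\tag{16}$$
and return a point $x_k$ with the smallest $\eta_k$. By (4), the test consists of convex quadratic programs over a simplex and needs no further oracle calls.

For admissible data,
$$\frac{\|p_k\|^2}{10L\kappa_2}\le\eta_k\le\frac{\|p_k\|^2}{2L}+\frac{\|q_k\|^2}{\mu_2}.\tag{17}$$
For the upper bound, take $\lambda_k=1$ in (4). For the lower bound, put $v=\sum\lambda_iv_{ik}$. By (A2) and convexity, the objective in (4) is at least
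$$\frac{\|v-p_k\|^2}{2(M+L)}+\frac{\|v\|^2}{2L}\ge\frac{\|p_k\|^2}{2(M+2L)}.$$

### 5.2. Stopping criterion for inexact information

Now suppose that the query points are known, but the answers are known only through
$$|f_i-\tilde f_i|\le\delta_i,\qquad\|p_i-\tilde p_i\|\le\Delta_i,\qquad\|q_i-\tilde q_i\|\le\Delta_i'.\tag{18}$$
The tolerances lie in $[0,\infty]$. Infinite tolerances describe methods that compute no function values, or only one partial gradient at a point.

Let $\mathcal A$ be the set of admissible pairs $(\mathcal R,m)$ satisfying (18), with $p_i,q_i$ allowed to lie in larger spaces. Parametrize it by $m$, the values $f_i$, and the Gram matrices of $\{x_i,\tilde p_i,p_i\}$ and $\{y_i,\tilde q_i,q_i\}$. These matrices range over the positive semidefinite matrices with the known blocks fixed, as in [14].

In these variables, (A1), (A2) and (18) are linear constraints. By (4), each $\eta_k$ is a minimum of affine functions and so is concave. Hence $\mathcal A$ is convex, and
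$$\bar{\mathcal E}=7\kappa_1\sup_{\mathcal A}\min_k\eta_k$$
is the value of a convex program. By the minimax theorem, there is a probability vector $\nu$ with
$$7\kappa_1\sum_k\nu_k\eta_k\le\bar{\mathcal E}\quad\text{on }\mathcal A.\tag{19}$$
The rule is to stop when $\bar{\mathcal E}\le\varepsilon$ and return $x_k$ with probability $\nu_k$.

We speak of *outer information* when the rule knows only the points $x_i$ and approximations $\tilde f_i,\tilde p_i$ of $g(x_i),\nabla g(x_i)$, with arbitrary errors bounded by $\delta_i,\Delta_i$. The outer rule of [1] uses this model with $\delta_i=\infty$ and $\Delta_i=L\gamma$. For outer information we define $\mathcal A$, $\bar{\mathcal E}$ and $\nu$ in the same way, but set $q_i=0$ and omit (A1).

### 5.3. Final results

There is an absolute constant $C$ for which the following statements hold. Write
$$\mathcal F=\mathcal F(L,\mu_1,\mu_2),\qquad\mathcal F^+=\mathcal F(CL,\mu_1/C,\mu_2/C).$$

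#### 5.3.1. Theorem 1

> **Theorem 1 (interpolation).** If a problem in $\mathcal F$ has record $\mathcal R$ and optimal value $m$, then $(\mathcal R,m)$ is admissible.
>
> Conversely, if $(\mathcal R,m)$ is admissible, then some $F\in\mathcal F^+$ on $\mathbb R^{d_x+1}\times\mathbb R^{d_x+d_y+2}$ has record $\mathcal R$ and optimal value $m$. Its outer function is at least $(m+\bar m)/2$ on all of $\mathbb R^{d_x}$.

The first assertion is Lemma 1. The second follows from Lemmas 3 and 4 after undoing the normalization. ∎

#### 5.3.2. Theorem 2

> **Theorem 2 (optimality on every run).** Let $\mathcal R$ be any record of a problem $f\in\mathcal F$.
>
> (a) The point selected by rule (16) satisfies $g(x_k)-g^*\le\mathcal E(\mathcal R)$.
>
> (b) Some $F\in\mathcal F^+$ has the same record, and its outer function satisfies $G(x)-G^*\ge\mathcal E(\mathcal R)$ for every $x\in\mathbb R^{d_x}$. Thus (1) holds.
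>
> (c) Suppose a deterministic first-order method, with any stopping criterion, returns a point with outer error at most $\varepsilon$ on every problem of $\mathcal F^+$ in dimensions $d_x,d_y$. If it stops on $f$ after $n$ calls, with $d_x\ge2n+2$ and $d_y\ge4n+3$, then (16) holds by that time.

Part (a) follows from (A3) and $g(x_k)\le U_k$.

For (b), start from any admissible pair $(\mathcal R,m)$ and put $m'=m-2\mathcal E(\mathcal R)$. Then $U_k-m'\le21\kappa_1\eta_k$ for all $k$. So $(\mathcal R,m')$ is admissible with $\mu_1/3$ in place of $\mu_1$. Lemmas 3 and 4 give a problem with $G^*=m'$ and
$$G(x)-G^*\ge\frac{\bar m-m'}2\ge\mathcal E(\mathcal R)\qquad(x\in\mathbb R^{d_x}).$$

For (c), let $\hat x$ be the output. Admissibility depends only on values and inner products. We may therefore carry out the construction on the spans of $\{x_i,p_i,\hat x\}$ and $\{y_i,q_i\}$, which have dimensions at most $2n+1$ and $2n$. The new variables fit in their orthogonal complements, and we let $F$ be constant in the remaining directions. The method makes the same calls on $F$ as on $f$ and returns $\hat x$. Hence $\mathcal E(\mathcal R)\le G(\hat x)-G^*\le\varepsilon$. ∎

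The dimension condition is unnecessary for methods that are valid in all dimensions and unaffected by zero padding. A fixed iteration count is one possible stopping criterion. So, under the hypotheses of (c), rule (16) fires within every a priori bound that is valid for the method on $\mathcal F^+$.

For minimization, $\kappa_2=1$ and $q_k=0$. The function $G$ in (b) is then $CL$-smooth and has the recorded values and gradients by (13). By (17),
$$0.7\,\min_k\|p_k\|^2/\mu_1\le\mathcal E\le3.5\,\min_k\|p_k\|^2/\mu_1.$$
Hence **the gradient norm rule is optimal on every run for smooth PL minimization**, in the same sense.

#### 5.3.3. Theorem 3

> **Theorem 3 (inexact information).** Suppose observations of either type in Section 5.2 come from a problem in $\mathcal F$. Then the point $\hat x$ returned there satisfies $\mathbb E\,g(\hat x)-g^*\le\bar{\mathcal E}$.
>
> For every $\varepsilon<\bar{\mathcal E}$, some problem in $\mathcal F^+$ agrees with the observations, with the same tolerances, and has outer error greater than $\varepsilon$ at every point of $\mathbb R^{d_x}$.
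>
> For outer information, this problem can be chosen to satisfy the two-sided PL condition with constants $\mu_1/C$ and $\mu_2/C$.

By Lemma 1, the true record together with $g^*$ belongs to $\mathcal A$. For outer information, we apply that lemma with exact maximizers as the $y_i$. Now (A3) and (19) give the first assertion.

For the second, choose an element of $\mathcal A$ with $\mathcal E(\mathcal R)>\varepsilon$. Then repeat the proof of Theorem 2(b), which uses only admissibility.

For outer information, repeat that proof using only Lemma 3, which does not need (A1). By (13), $G$ agrees with the observations. It is $CL$-weakly convex, $CL\kappa_2$-smooth and PL with constant $\mu_1/C$. Example 3 realizes it as the outer function of a two-sided problem with the required constants. ∎

#### 5.3.4. Theorem 4

We now apply rule (16) to the nested gradient scheme of [1], with its outer step shortened by a factor of at most 3:
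$$\text{find }y_i\text{ with }\|\nabla_yf(x_i,y_i)\|\le\mu_2\gamma,\qquad x_{i+1}=x_i-\tfrac1M\nabla_xf(x_i,y_i).\tag{20}$$

> **Theorem 4.** Let $f\in\mathcal F$ and $g(x_0)-g^*\le C_1$, where $C_1\ge2\mu_2\gamma^2$. Along any run of (20), rule (16) holds with
> $$\varepsilon=28\kappa_1\mu_2\gamma^2=\frac4{\kappa_2}\cdot\frac{7L^2\gamma^2}{\mu_1}$$
> after at most
> $$\lceil3\kappa_2\rceil\Big(1+\Big\lceil14\kappa_1\ln\frac{C_1}{2\mu_2\gamma^2}\Big\rceil\Big)$$
> outer iterations.

Thus the accuracy certified in [1] improves by a factor of order $\kappa_2$, with the same inner tolerance and the same order of iteration count.

Put $r=\mu_2\gamma^2$. The point $x_{i+1}$ minimizes $Q_i$, so for all $x$,
$$P_i(x)+\tfrac{M+L}2\|x-x_i\|^2\ge Q_i(x)-r\ge g(x_{i+1})-r+\tfrac M2\|x-x_{i+1}\|^2 .$$
Let $\beta=M/(M+L)$ and $T=\lceil3\kappa_2\rceil$, so that $\beta^T\le\frac12$. Add these inequalities for $i=k,\dots,k+T-1$ with weights $\beta^{i-k}$. The squared distances telescope, and the weights sum to at least $(M+L)/(2L)$. Hence
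$$\max_iP_i(x)+L\|x-x_k\|^2\ge\min_{k<i\le k+T}g(x_i)-r .$$
Since $U_k\le g(x_k)+r$, once these $T$ points have been recorded we have
$$\eta_k\le g(x_k)-\min_{k<i\le k+T}g(x_i)+2r .$$

If the rule has not fired, then $\eta_k>4r$. So within $T$ steps from $x_k$, the function $g$ drops by at least $\eta_k/2$. This drop exceeds $2r$, and by (A3) it is at least $(g(x_k)-g^*)/(14\kappa_1)$.

If the rule has not fired after $jT$ iterations, we can apply this argument $j$ times in succession. The last application gives
$$2r<C_1e^{-(j-1)/(14\kappa_1)},$$
and the bound follows. ∎

## 6. A computational example

The following exact calculation shows that the gain of order $\kappa_2$ requires more than one point. For $0<\mu\le1$, let
$$f(x,y)=\tfrac\mu2x^2+xy-\tfrac\mu2y^2 .$$
This is a two-sided PL problem with $L=2$ and $\mu_1=\mu_2=\mu$, so $M=12/\mu$. Put
$$\xi=\frac{\gamma}{4M-2\mu}\le\frac{\mu\gamma}{46}.$$
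At the points $\pm(\xi,\gamma/2)$ the values of $f$ agree, and the gradients are $\pm(p,q)$, where
$$p=\mu\xi+\gamma/2=2M\xi,\qquad|q|=|\xi-\mu\gamma/2|\le\mu\gamma/2 .$$
So alternating forever between these two points is a valid run of (20).

With weights $(\frac12,\frac12)$ in (4),
$$\eta_k\le q^2/\mu+p\xi+3\xi^2<0.27\,\mu\gamma^2 .$$
For a record containing only one of the two points, $\eta_k\ge p^2/4\ge\gamma^2/16$. The resulting guarantees are as follows.

| Rule | Certified bound on $g(\hat x)-g^*$ |
|---|---|
| Rule of [1], with coupling constant 1 | $7\gamma^2/\mu$ |
| Two-sided bound (2) | at least $\gamma^2/(8\mu)$ |
| Any one-point rule valid on $\mathcal F^+$ (Theorem 2) | at least $7\gamma^2/(8\mu)$ |
| Rule (16) after two outer iterations | less than $4\gamma^2$ |

The first three bounds never improve along this run. Rule (16) certifies an accuracy better by a factor of order $\kappa_2=2/\mu$ after two outer iterations.
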